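# A Short Proof of the Separation Principle for Opportunistic Spectrum Access with Sensing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a secondary user that senses one channel per slot over a finite horizon, under a collision constraint in every slot. Channel occupancy is a Markov chain that the user does not influence, and error-free acknowledgements are the only feedback. Chen, Zhao, and Swami proved a separation principle for this model: the spectrum sensor and the access strategy may be chosen myopically, which leaves an unconstrained problem of channel selection. Their proof rests on the convexity of the value function and an analysis of the posterior beliefs.

We prove the same theorem from one identity and one substitution. Once the decisions in later slots are fixed, the throughput is affine in the probability of transmitting on an idle channel. The slope can always be made nonnegative by responding to an acknowledgement exactly as to its absence. The argument also covers multi-channel sensing when the sensor and the access strategy are designed independently across channels.

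**Index Terms:** Opportunistic spectrum access, separation principle, partially observable Markov decision process.

## I. Introduction

Opportunistic spectrum access (OSA) lets a secondary user transmit on licensed channels that their primary users have left idle. In each slot the user decides which channel to sense, how to tune an imperfect detector, and whether to transmit given the detector's verdict. Chen, Zhao, and Swami [1] formulated these three decisions as a constrained partially observable Markov decision process (POMDP). Their main theorem, the separation principle, says that the last two decisions can be settled by a one-slot optimization. This paper gives a simpler proof of that theorem.

### A. The Design Tradeoff

*Present Reward vs. Future Decisions.* The sensor and the access strategy affect the user through one number, the probability $q$ of transmitting when the sensed channel is idle. A larger $q$ earns more in the current slot. It also changes the distribution of the acknowledgement (ACK), and with it every later decision. If the rules for later slots are held fixed, a larger $q$ can even lower the total reward. The difficulty is to show that this cannot happen when those rules are well chosen.

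### B. Main Results

The results below are those of [1], and our contribution is their proof. They concern a finite horizon, Markov occupancy that is unaffected by the secondary user, error-free ACKs as the only feedback, and a collision constraint imposed on every action.

*Single-Channel Sensing.* We prove the separation principle (Theorem 1) for arbitrary transition probabilities, bandwidths, and initial beliefs. Raising $q$ has just one effect: on an idle channel, it turns some slots without an ACK into slots with an ACK. The user gains the current reward, and afterwards remains free to do whatever it would have done without the ACK. Lemma 1 makes this precise in two displayed lines, and it replaces the three lemmas and the concluding computation of [1, Appendix B]. Its proof involves no posterior belief, convexity, induction, or auxiliary randomization. We also derive the closed-form sensor and access strategy (Theorem 2) directly from the Neyman–Pearson (NP) lemma.

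*Multi-Channel Sensing.* When several channels are sensed in a slot, with sensors and access rules designed independently across channels, the same two lines apply to each channel in turn (Theorem 3).

### C. Related Work

The POMDP approach to OSA was developed in [2], and the separation principle was established in [1]. The proof in [1] first shows by induction that the value function is convex. It then shows that the posterior after an ACK does not depend on $q$, and writes the posterior after a missing ACK as a mixture of two other posteriors. Together these facts give the monotonicity that we state as Lemma 1. The intuition that a transmission brings both reward and information is also explained in [1].

A second route is through Blackwell's comparison of experiments [3]. For $q<q'$, deleting each ACK with probability $1-q/q'$ converts the observation under $q'$ into the observation under $q$. The results of White and Harrington [4] and Rieder [5] on myopic policies are built on such comparisons; see [6, Theorem VI.1]. Their standard proof again combines convexity, a mixture identity for posteriors, and Jensen's inequality. The deletion can instead be run as a simulation, at the price of extra coins and a passage through randomized policies. Our proof constructs no such conversion between observations.

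We borrow two classical ideas. One is to describe a POMDP by policy trees, whose values are linear in the belief [7], [8]. The other is that a decision maker may ignore an observation, which underlies the theory of the value of information [3], [9]. We know of no earlier proof of the separation principle that uses only these two ideas.

Che, Zhang, and Gong [10] proved a separation principle for independent channels whose primary users react to collisions. They show that monotonicity in $q$ can fail in that model, which we do not treat.

### D. Organization

Sections II and III give the model and the optimization problem. Section IV treats single-channel sensing and Section V treats multi-channel sensing. Section VI concludes, and the appendices contain the proofs. References to parts of [1] follow its arXiv version.

## II. Network Model

There are $N$ channels with bandwidths $B_1,\dots,B_N>0$, and $T$ slots. Let $S_n(t)=1$ if channel $n$ is idle in slot $t$, and $S_n(t)=0$ if it is busy. The state $\mathbf S(t)=(S_1(t),\dots,S_N(t))$ is a Markov chain on $\{0,1\}^N$ with a known transition matrix $P$. The distribution $\Lambda(1)$ of $\mathbf S(0)$ is given.

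In each slot the user senses a channel $a$ and obtains an outcome $\Theta\in\{0,1\}$, where $1$ means "idle". It then makes an access decision $\Phi\in\{0,1\}$, where $1$ means "transmit". The acknowledgement is $K=S_a\Phi$ and the reward is $KB_a$. For a given $\zeta\in[0,1]$, the primary users are protected by the constraint

$$
\Pr\{\Phi=1\mid S_a=0\}\le\zeta. \tag{1}
$$

**Remarks:**

1. The channels may be arbitrarily correlated, but the chain evolves regardless of what the secondary user does.
2. The distribution of the measurements on channel $a$ depends only on $a$ and the current value of $S_a$. Measurement noise and the coins used within a slot are independent of the chain and of those in other slots.
3. As in [1], the ACK is the only observation carried to later slots, since it is the only one shared by the transmitter and the receiver.

## III. Constrained POMDP Formulation

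### A. Spectrum Sensor

A sensor is a possibly randomized test on the measurements. Its false alarm and miss probabilities are

$$
\epsilon=\Pr\{\Theta=0\mid S_a=1\},\qquad \delta=\Pr\{\Theta=1\mid S_a=0\}. \tag{2}
$$

Let $\mathbb A_\delta(a)$ be the set of achievable pairs $(\epsilon,\delta)$ with $\epsilon\le1-\delta$. This is the region between the diagonal and the best receiver operating characteristic (ROC) curve. Drawing an operating point at random within a slot gives another randomized test, so such sensors are already included.

### B. Sensing and Access Strategies

On outcome $\theta$ the user transmits with probability $f(\theta)\in[0,1]$. We call $u=(\epsilon,\delta,f(0),f(1))$ a *setting*. The probabilities of transmitting on an idle channel and on a busy channel are, respectively,

$$
q(u)=\epsilon f(0)+(1-\epsilon)f(1),\qquad c(u)=(1-\delta)f(0)+\delta f(1). \tag{3}
$$

A setting is *feasible* for channel $a$ if $(\epsilon,\delta)\in\mathbb A_\delta(a)$ and $c(u)\le\zeta$. This is the form in which [1] imposes (1) on its optimality equation. An *action* is a pair $(a,u)$ with $u$ feasible for $a$. In state $\mathbf s$, it produces an ACK with probability $q(u)s_a$.

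### C. Policies and Objective

A *policy* chooses each action as a function of the earlier ACKs. A randomized policy may also use a seed that is independent of the chain and of the randomness within slots. This class contains the belief-based policies of [1], because the belief is computed from $\Lambda(1)$ and the earlier actions and ACKs. The joint design problem is

$$
\max_{\text{policies}}\ \mathbb E\left[\sum_{t=1}^T K(t)B_{a(t)}\right]. \tag{4}
$$

## IV. Separation Principle for Optimal OSA

### A. Optimality Equation

*Plans.* We write deterministic policies as trees. A *plan* from slot $T+1$ is empty. A plan from slot $t\le T$ consists of an action $(a,u)$ and two plans $\sigma_0,\sigma_1$ from slot $t+1$, where $\sigma_k$ is followed if $K=k$. For a plan $\sigma$ from slot $t$, let $g_\sigma(\mathbf s)$ be its expected total reward given $\mathbf S(t-1)=\mathbf s$. We have $0\le g_\sigma\le T\max_nB_n$, so all suprema below are finite.

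Let the belief $\Lambda$ be the distribution of $\mathbf S(t-1)$. Write $\mathbf S$ for the state in slot $t$, which has distribution $\Lambda P$. Given $\mathbf S$, an ACK arrives with probability $q(u)S_a$. By Remarks 1 and 2, the plan $\sigma_k$ then earns $g_{\sigma_k}(\mathbf S)$ on average. The plan $(a,u,\sigma_0,\sigma_1)$ therefore has expected reward

$$
J(a,u,\sigma_0,\sigma_1)=\mathbb E\Big[\big(1-q(u)S_a\big)\,g_{\sigma_0}(\mathbf S)+q(u)S_a\big(B_a+g_{\sigma_1}(\mathbf S)\big)\Big]. \tag{5}
$$

*Value function.* Set $V_{T+1}=0$ and, for $t\le T$,

$$
Q_t(\Lambda\mid a,u)=\sup_{\sigma_0,\sigma_1}J(a,u,\sigma_0,\sigma_1),\qquad V_t(\Lambda)=\sup_{(a,u)}Q_t(\Lambda\mid a,u). \tag{6}
$$

Thus $V_t(\Lambda)$ is the supremum of the expected reward over all plans from slot $t$.

These are the functions studied in [1]. To see this, let $p_k=\Pr\{K=k\}$, and let $\Lambda_k$ be the distribution of $\mathbf S$ given $K=k$. Terms with $p_k=0$ are omitted. Then (5) equals $\sum_kp_k\big[kB_a+\sum_{\mathbf s}\Lambda_k(\mathbf s)g_{\sigma_k}(\mathbf s)\big]$. Optimizing $\sigma_0$ and $\sigma_1$ separately gives

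$$
Q_t(\Lambda\mid a,u)=\sum_{k=0}^1p_k\big[kB_a+V_{t+1}(\Lambda_k)\big]. \tag{7}
$$

Together with the second equation in (6), this is the optimality equation [1, Eq. (9)].

**Proposition 1.** *No policy, randomized or not, has expected total reward above $V_1(\Lambda(1))$.*

*Proof:* See Appendix A. ∎

### B. The Separation Principle

**Theorem 1 (Separation Principle for Single-Channel Sensing [1, Theorem 1]).** *In the model of Sections II and III, the following two steps solve the joint design problem (4).*

- *Step 1: For each channel $a$, maximize the instantaneous throughput under the collision constraint. That is, choose*

$$
u_a^*\in\arg\max_{\substack{(\epsilon,\delta)\in\mathbb A_\delta(a),\ f(0),f(1)\in[0,1]\\ (1-\delta)f(0)+\delta f(1)\le\zeta}}\ \epsilon f(0)+(1-\epsilon)f(1). \tag{8}
$$

- *Step 2: With these settings fixed, choose a sensing policy that maximizes the expected total reward.*

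*Step 2 is an unconstrained POMDP with $N$ actions, and it has a deterministic belief-based optimal policy. For every slot $t$ and belief $\Lambda$,*

$$
V_t(\Lambda)=\max_{1\le a\le N}Q_t(\Lambda\mid a,u_a^*). \tag{9}
$$

*Proof:* The reward (5) is affine in $q(u)$, and its slope is nonnegative when $\sigma_1=\sigma_0$. Appendix B gives the full argument. ∎

The instantaneous throughput is $q(u)B_a\Pr\{S_a=1\}$, which explains the objective in (8). Theorem 2, whose proof does not use Theorem 1, shows that the maximum is attained. Ties may be broken in any way, and differently in different slots, because (5) depends on $u$ only through $q(u)$.

The freedom to change $\sigma_1$ is essential. Take $T=3$, a perfect sensor, and a single channel whose state never changes. Let $\sigma_0$ transmit whenever the channel is idle, and let $\sigma_1$ never transmit. Then (5) has slope $-B_1\Pr\{S_1=1\}$ in $q$.

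### C. Optimal Spectrum Sensor and Access Policy

**Theorem 2 ([1, Theorem 2]).** *The maximum in (8) is attained by the NP detector with miss probability $\zeta$, together with the access rule $f(0)=0$, $f(1)=1$.*

*Proof:* A sensor followed by an access rule is itself a test, so the NP lemma applies to the pair. See Appendix C. ∎

The equivalence between the pair and a single test is noted in [1, footnote 3]. The proof of Theorem 2 given there instead optimizes the access rule at each operating point and then uses the concavity of the ROC curve.

## V. OSA with Multi-Channel Sensing

Suppose that the user senses a set $\mathcal A$ of $L$ channels in each slot. It observes $(K_n)_{n\in\mathcal A}$ and earns $\sum_{n\in\mathcal A}K_nB_n$.

Following [1, Appendix E], we call the design *independent across channels* if each chosen channel $n$ has its own feasible setting $u_n$ and, given the state, the sensing outcomes and access decisions on different channels are independent. The ACKs are then conditionally independent, with $\Pr\{K_n=1\mid\mathbf S\}=q(u_n)S_n$. The occupancies may still be correlated.

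**Theorem 3 ([1, Theorem 3]).** *Among designs that are independent across channels, it is optimal to use the setting of Theorem 2 on every chosen channel in every slot, and to select the sets $\mathcal A$ by solving the resulting unconstrained POMDP.*

*Proof:* We apply the single-channel argument to one channel at a time. See Appendix D. ∎

## VI. Conclusion

The separation principle of [1] comes from three features of the model. The ACK probability has the form $qS_a$. The primary users do not react to the secondary user. Finally, every plan available after a missing ACK is also available after an ACK. The first two features make the reward affine in $q$, and the third gives the slope its sign.

## Appendix A: Proof of Proposition 1

For each value of its seed, a policy is a plan from slot 1. The seed is independent of all other randomness, so the expected reward of the policy is an average of expected rewards of plans. By (6), each of these is at most $V_1(\Lambda(1))$. ∎

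## Appendix B: Proof of Theorem 1

**Lemma 1.** *Fix a slot $t$, a belief $\Lambda$, and a channel $a$. If $u$ and $u'$ are feasible settings with $q(u')\ge q(u)$, then $Q_t(\Lambda\mid a,u')\ge Q_t(\Lambda\mid a,u)$.*

*Proof:* Collect the terms of (5) that contain $q(u)$. Since $q(u)\ge0$, taking the supremum over $\sigma_1$ first gives

$$
Q_t(\Lambda\mid a,u)=\sup_{\sigma_0}\Big\{\mathbb E\big[g_{\sigma_0}(\mathbf S)\big]+q(u)\,D(\sigma_0)\Big\}, \tag{10}
$$

where

$$
D(\sigma_0)=\sup_{\sigma_1}\mathbb E\Big[S_a\big(B_a+g_{\sigma_1}(\mathbf S)-g_{\sigma_0}(\mathbf S)\big)\Big]\ \ge\ B_a\Pr\{S_a=1\}\ \ge\ 0. \tag{11}
$$

The first inequality in (11) is the choice $\sigma_1=\sigma_0$. Neither $\mathbb E[g_{\sigma_0}(\mathbf S)]$ nor $D(\sigma_0)$ depends on $u$. Hence (10) is a supremum of nondecreasing functions of $q(u)$. ∎

We now prove the theorem. By Lemma 1, the setting $u_a^*$ maximizes $Q_t(\Lambda\mid a,u)$ over all feasible $u$. This gives (9).

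Consider the policy that, in slot $t$ with belief $\Lambda$, senses a channel $a$ attaining the maximum in (9) and uses $u_a^*$. By (7), (9), and backward induction on $t$, its expected reward from slot $t$ is $V_t(\Lambda)$. This policy is deterministic and belief-based, and it is a candidate in Step 2. Every solution of Step 2 therefore earns at least $V_1(\Lambda(1))$, and so solves (4) by Proposition 1. No constraint remains in Step 2, because each $u_a^*$ is feasible. ∎

## Appendix C: Proof of Theorem 2

A *test* is a measurable function $\phi$ of the measurements with values in $[0,1]$, read as the probability of declaring the channel idle. Write $\mathbb E_0$ and $\mathbb E_1$ for expectation when the channel is busy and idle, respectively.

The NP lemma [11, Theorem 3.2.1] states that there is a likelihood ratio test $\phi^*$, possibly randomized at its threshold, such that $\mathbb E_0\phi^*=\zeta$ and $\mathbb E_1\phi^*\ge\mathbb E_1\psi$ for every test $\psi$ with $\mathbb E_0\psi\le\zeta$.

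Put $\epsilon^*=1-\mathbb E_1\phi^*$. Comparison with the constant test $\psi=\zeta$ gives $\epsilon^*\le1-\zeta$. Thus $u^*=(\epsilon^*,\zeta,0,1)$ is feasible, and $q(u^*)=\mathbb E_1\phi^*$.

Now let $u$ be any feasible setting, with sensor $\phi$. The test $\psi=f(0)(1-\phi)+f(1)\phi$ satisfies $\mathbb E_0\psi=c(u)\le\zeta$ and $\mathbb E_1\psi=q(u)$. Hence $q(u)\le q(u^*)$. ∎

## Appendix D: Proof of Theorem 3

A plan now has one continuation for each ACK vector in $\{0,1\}^L$. With this change, definition (6), equation (7), and Proposition 1 carry over. The sum in (7) runs over ACK vectors, and $kB_a$ becomes $\sum_{n\in\mathcal A}k_nB_n$.

Fix $t$, $\Lambda$, $\mathcal A$, a channel $n\in\mathcal A$, and the settings of the other chosen channels. Let $Z=(K_m)_{m\in\mathcal A\setminus\{n\}}$. Because the design is independent across channels, the distribution of $(\mathbf S,Z)$ does not depend on $u_n$, and $\Pr\{K_n=1\mid\mathbf S,Z\}=q(u_n)S_n$.

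Let $\sigma_k=(\sigma_{k,z})_z$ be the family of continuations followed when $K_n=k$, indexed by the value $z$ of $Z$. Put

$$
G_{\sigma_k}=\sum_{m\in\mathcal A\setminus\{n\}}K_mB_m+g_{\sigma_{k,Z}}(\mathbf S).
$$

The expected reward of the plan is

$$
\mathbb E[G_{\sigma_0}]+q(u_n)\,\mathbb E\big[S_n(B_n+G_{\sigma_1}-G_{\sigma_0})\big].
$$

The choice $\sigma_1=\sigma_0$ is again available. So (10) and (11) hold with $n$ in place of $a$ and $G_{\sigma_k}$ in place of $g_{\sigma_k}(\mathbf S)$, and $Q_t$ is nondecreasing in $q(u_n)$.

Feasibility is a separate condition on each channel. We may therefore replace the $L$ settings, one after another, by those of Theorem 2 without decreasing $Q_t$. This gives (9) with the maximum taken over sets $\mathcal A$, and the last paragraph of Appendix B completes the proof. ∎
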